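# Strongly-Polynomial Time for Regularized Markov Decision Processes at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju and Lan used the advantage gap function to make policy mirror descent strongly polynomial for unregularized Markov decision processes (MDPs) with a fixed discount factor. They suggested that no comparable guarantee may exist under regularization. We prove such a guarantee, up to its dependence on the accuracy, for every discount factor. Under entropy or Kullback–Leibler regularization with temperature $\tau$, we compute a policy whose advantage gap is at most $\epsilon\tau$ at every state. This takes $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\log\log(1/\epsilon))$ operations on real numbers, including exponentials and logarithms. The bound is independent of the discount factor, transition kernel, costs and temperature. For an arbitrary convex regularizer with values in $[0,\tau]$, we reach normalized optimality gap $\epsilon\tau$ at every state in $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\log(1/\epsilon))$ operations and oracle calls.

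## 1. Introduction

Regularization is a standard part of the MDP models used in reinforcement learning [9, 18], and the ability to handle it is a main attraction of policy mirror descent (PMD) [14]. However, the strongest complexity guarantees for MDPs concern the unregularized problem.

Ye solved that problem exactly with an operation count polynomial in its dimensions and in $\log(1/(1-\gamma))$, where $\gamma$ is the discount factor [20]. He later proved that the simplex method and policy iteration are strongly polynomial for fixed $\gamma$ [21]. Ju and Lan [11] extended this conclusion to PMD, and Graur, Sidford and Tu [10] gave faster exact algorithms. When $\gamma$ is part of the input, Kaul and Végh [12] showed that path-following interior point methods are not strongly polynomial. A strongly polynomial algorithm for general linear programs was recently announced in [22].

Regularized MDPs are not linear programs, and their known bounds depend on the data. PMD and natural policy gradient need on the order of $(1-\gamma)^{-1}$ iterations per digit of accuracy [6, 14]. Soft policy iteration converges quadratically, but the guaranteed neighborhood shrinks with $\tau$ and $1-\gamma$ [6, 16]. General convex programming gives bounds polynomial in the logarithms of the horizon, the cost-to-temperature ratio and $1/\epsilon$. Ju and Lan remark that a strongly polynomial bound may be impossible here, since even one entropy-regularized update requires an exponential [11, Section 3.3].

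We charge one operation for an exponential and ask whether any other obstacle remains. Our two results remove all dependence on the numerical data.

- For entropy and Kullback–Leibler (KL) regularization, the termination criterion of [11] can be met to tolerance $\epsilon\tau$ in $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\log\log(1/\epsilon))$ operations (Theorem 3.1). This is polynomial in the *logarithm* of the number of digits requested.
- For every bounded convex regularizer, normalized optimality gap $\epsilon\tau$ can be reached in $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\log(1/\epsilon))$ operations and oracle calls (Theorem 4.1).

A bound that depends only on the dimensions and the accuracy is the usual meaning of strong polynomiality for problems with irrational solutions, such as matrix scaling [15]. To our knowledge, these are the first such bounds for regularized MDPs with the stated dependence on $\epsilon$.

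Our main algorithm solves a sequence of unregularized MDPs whose actions are selected mixtures of the original ones. It is a variant of Kelley's cutting-plane method [13]. Refining piecewise linear models around the current solution goes back at least to Hochbaum and Shanthikumar [8], whose bounds involve subdeterminants and $\log(1/\epsilon)$. The new ingredient is Lemma 2.3, which bounds the error in an advantage, weighted by how often the action is used, with no factor of $(1-\gamma)^{-1}$. It implies that a certain error measure halves in every round, and that the dominant local error is squared once it is small.

We use an exact solver for unregularized MDPs as a subroutine. Its existence is not claimed as a contribution, in view of [22], but Appendix A gives a direct proof so that our theorems do not rest on that announcement. Our algorithms need the model, and the polynomials have large degree.

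Section 2 sets up the problem and proves the basic estimates. Section 3 treats entropy regularization, and Section 4 treats general convex regularization.

### 1.1. Notation

We write $\Delta$ for the probability simplex over the actions and $x\circ y$ for the entrywise product. Vector inequalities are entrywise. For positive quantities, $a\approx_C b$ means $b/C\le a\le Cb$. An *operation* is an arithmetic operation, comparison, exponential or logarithm on real numbers; square roots are therefore available. We make no claim about bit complexity. Throughout, $0<\epsilon\le 1/16$.

## 2. Markov decision processes, the advantage gap, and discount-free estimates

### 2.1. Regularized MDPs and the advantage gap function

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ with $|\mathcal A|\ge2$, $\gamma\in[0,1)$ and a closed convex regularizer $h_s:\Delta\to\mathbb R$ at each state. The value $V^\pi$ of a policy is the expected discounted sum of $c(s_t,a_t)+h_{s_t}(\pi(\cdot|s_t))$. Define

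$$Q_V(s,a)=c(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V(s'),\qquad (\mathcal TV)(s)=\min_{p\in\Delta}\{\langle Q_V(s,\cdot),p\rangle+h_s(p)\}.$$

The optimal value $V^*$ is the fixed point of the monotone contraction $\mathcal T$, so $V\le\mathcal TV$ implies $V\le V^*$. The advantage gap function of [11] equals $g^\pi=V^\pi-\mathcal TV^\pi$. By [11, Proposition 2.2],

$$g^\pi(s)\le V^\pi(s)-V^*(s)\le(1-\gamma)^{-1}\max_{s'}g^\pi(s').\tag{2.1}$$

### 2.2. Transient MDPs

Our subproblems are unregularized MDPs with nodes $1,\dots,n$, a terminal node $0$, and $m\ge n$ actions in total. Action $a$ belongs to node $i(a)$, costs $c_a$, and moves to node $j\in\{0,\dots,n\}$ with probability $p_{aj}$. The MDP is *transient* if every deterministic policy reaches node $0$ almost surely from every node. Randomized policies then do so too. A discounted MDP is the special case $p_{a0}=1-\gamma$.

Let $B$ be the $n\times m$ matrix with entries $B_{ja}=\mathbf 1[j=i(a)]-p_{aj}$, and let $\rho=\mathbf 1/n$. Put

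$$X=\{x\ge0:Bx=\rho\},\qquad z(V)=c-B^\top V.$$

The optimal value is the largest $V$ with $z(V)\ge0$. It is the unique solution of the Bellman equation and is attained by a deterministic policy [4].

Weights $\theta\ge0$ with a positive sum at each node define a policy by normalization. Let $x(\theta)\in X$ be its vector of expected action counts when started from $\rho$. Every $x\in X$ arises in this way, with $\theta=x$. The next lemma is a form of the Markov chain tree theorem [7] and the resulting entrywise perturbation bound [19].

**Lemma 2.1.** *The set $X$ is bounded. If $\underline C\theta\le\theta'\le\overline C\theta$ with $\underline C>0$, then $C^{-1}x(\theta)\le x(\theta')\le Cx(\theta)$ for $C=(\overline C/\underline C)^n$.*

*Proof.* Let $D$ be the matrix whose $i$th column is $\sum_{a:i(a)=i}\theta_aB_a$. Then $x_a(\theta)=\theta_a(D^{-1}\rho)_{i(a)}$. Cramer's rule and multilinearity give

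$$x(\theta)=\frac{\sum_\phi\theta^\phi\det(B_\phi)\,x^\phi}{\sum_\phi\theta^\phi\det(B_\phi)},\qquad \theta^\phi=\prod_{i=1}^n\theta_{\phi(i)}.$$

Here $\phi$ ranges over deterministic policies, $x^\phi$ is the count vector of $\phi$, and $B_\phi$ consists of its columns. Transience gives $\det B_\phi>0$. Both claims follow. ∎

The following subroutine is constructed in Appendix A.

**Proposition 2.2.** *An optimal deterministic policy of a transient MDP, and its value, can be computed in $\mathrm{poly}(m)$ operations. Given $\mu>0$, one can also compute, within the same bound, $x\in X$ and $V$ such that $x_az_a(V)\approx_2\mu$ for all $a$.*

### 2.3. A discount-free bound on value differences

Advantages depend only on differences of values between a node and its successors. A truncation argument controls these differences without reference to the horizon.

**Lemma 2.3.** *Fix a randomized policy of a transient MDP, with transition probabilities $P_{ij}$, and let $y_i$ be its expected number of visits to node $i$ from $\rho$. Let $e,\zeta\in\mathbb R^n_+$ satisfy $e-Pe\le\zeta$, and set $e_0=0$. Then*

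$$y_i\sum_{j=0}^nP_{ij}|e_j-e_i|\le3\langle y,\zeta\rangle,\qquad i=1,\dots,n.$$

*Proof.* Fix $i$ and put $v_j=\max\{e_j-e_i,0\}$, so that $v_0=0$. We have $v_j\ge e_j-e_i$ for all $j\ge0$.

If $e_k>e_i$, this gives $(v-Pv)_k\le(e-Pe)_k\le\zeta_k$. Otherwise $(v-Pv)_k=-(Pv)_k\le0$, and this case includes $k=i$. Since $y^\top(I-P)=\rho^\top$,

$$0\le\langle\rho,v\rangle=\langle y,v-Pv\rangle\le\langle y,\zeta\rangle-y_i(Pv)_i.$$

Finally, $\sum_jP_{ij}|e_j-e_i|=2(Pv)_i+(e-Pe)_i\le2(Pv)_i+\zeta_i$. ∎

## 3. Strongly-polynomial runtime under entropy regularization

In this section $h_s(p)=\tau\sum_ap_a\log p_a$ with $\tau>0$. The KL divergence from a positive reference policy differs from this by a linear term, which can be absorbed into $c$. We divide the costs by $\tau$ and take $\tau=1$ in the algorithm and proofs.

### 3.1. Binary decisions and tangent actions

Number the actions $1,\dots,A$. Replace each state $s$ by the nodes $(s,1),\dots,(s,A-1)$, for a total of $N=|\mathcal S|(A-1)$ nodes. Node $(s,j)$ has two *branches*:

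- Branch 1 plays action $j$.
- Branch 2 moves to $(s,j+1)$ at no cost if $j<A-1$, and plays action $A$ otherwise.

Playing $a$ costs $c(s,a)$. It leads to $(s',1)$ with probability $\gamma\mathcal P(s'|s,a)$ and terminates with probability $1-\gamma$. This system is transient.

For $W\in\mathbb R^N$, let $q_i^b(W)$ be the cost of branch $b$ at node $i$ plus the expected value of $W$ at the next node. Put $d_i(W)=q_i^1(W)-q_i^2(W)$. The soft minimum of the two branches is $q_i^2(W)+f(d_i(W))$, where

$$f(d)=-\log(1+e^{-d}),\qquad \sigma(d):=f'(d)=\frac1{1+e^d},\qquad f''=-\sigma(1-\sigma).$$

The functions $\log\sigma$, $\log(1-\sigma)$ and $\log|f''|$ are 1-Lipschitz.

For $t\in[-\infty,\infty]$, the *tangent action* $t$ takes branch 1 with probability $p=\sigma(t)$ and pays the additional cost $p\log p+(1-p)\log(1-p)$. Its one-step value is $q_i^2(W)+\ell_t(d_i(W))$, where

$$\ell_t(d)=f(t)+\sigma(t)(d-t),\qquad \ell_{-\infty}(d)=d,\qquad \ell_\infty(d)=0.$$

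Concavity gives $\ell_t\ge f$. Also $\partial_t\ell_t(d)=f''(t)(d-t)$, which has the following consequence for any finite $T\subset[-\infty,\infty]$:

$$\text{if } t_1,t_2\in T\text{ and }t_1\le d\le t_2,\text{ then every minimizer of }\ell_t(d)\text{ over }T\text{ lies in }[t_1,t_2].\tag{3.1}$$

Allowing a finite set $T_i$ of tangent actions at each node $i$ defines an unregularized transient MDP, which we call the *model*.

### 3.2. The method

Set

$$L=2+\log(A/\epsilon),\quad \lambda=\log_2(NL),\quad R=\lceil20N\lambda\rceil,\quad \beta=\frac1{144N},\quad \delta_k=2^{k-R}e^{-L/2}.$$

Write $[d]$ for the projection of $d$ onto $[-L,L]$. Let $J$ be the least integer with $(1+\beta^2)^J\ge1+2L$. For $u\in[-L,L]$, define

$$\mathrm{Grid}(u)=\big\{[\,u\pm((1+\beta^2)^j-1)\,]:0\le j\le J\big\}.$$

This set has $O(N^2\log L)$ points and contains $u$ and $\pm L$. Every $d\in[-L,L]$ satisfies

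$$t_1\le d\le t_2\quad\text{and}\quad t_2-t_1\le\beta^2(1+|d-u|)\quad\text{for some }t_1,t_2\in\mathrm{Grid}(u).\tag{3.2}$$

**Algorithm 1.** Initialize the centers $u_i=0$ and the sets $T_i=\mathrm{Grid}(0)\cup\{\pm\infty\}$. For rounds $k=1,\dots,R$:

1. Solve the model exactly. Let $W^k$ be its optimal value and $d_i^k=d_i(W^k)$.
2. *Refine* each node with $|[d_i^k]-u_i|>\delta_k$: set $u_i=[d_i^k]$ and add $\mathrm{Grid}(u_i)$ to $T_i$.
3. If no node was refined, stop and return the policy on $\mathcal S$ induced by the optimal policy of the model.

The thresholds $\delta_k$ increase on purpose. A tiny refinement at a heavily visited node can change values elsewhere by a large amount. Increasing thresholds ensure that a node is never refined again once its advantage has settled.

**Theorem 3.1.** *For every discount factor, transition kernel, cost and temperature, Algorithm 1 stops within*

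$$R=O\big(|\mathcal S||\mathcal A|\,(\log(|\mathcal S||\mathcal A|)+\log\log(1/\epsilon))\big)$$

*rounds. It returns a policy with $g^\pi(s)\le\epsilon\tau$ for all $s\in\mathcal S$, and uses $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\log\log(1/\epsilon))$ operations.*

### 3.3. Convergence analysis

In the next two lemmas, suppose that the algorithm does not stop in any of its $R$ rounds. We compare each model with the last one. Let $T_i^k$ and $u_i^k$ be the sets and centers at the start of round $k$. The sets only grow, so $W^1\ge\dots\ge W^R$.

Fix an optimal policy $(t_i^*)$ of the model in round $R$. Let $y_i^*>0$ be its expected number of visits to node $i$, and put

$$d_i^*=d_i^R,\qquad p_i=\sigma(t_i^*),\qquad w_i=y_i^*p_i(1-p_i).$$

Call node $i$ *open at $k$* if $t_i^*\notin T_i^k$. Every $T_i^k$ contains $\pm L$ and $\pm\infty$, and has no other points outside $(-L,L)$. By (3.1), an open node therefore has $|d_i^*|<L$, and it has $w_i>0$. For open nodes let $\xi_i^k=|u_i^k-d_i^*|\le2L$. Our error measure is

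$$G_k=24\sum_{i\text{ open at }k}w_i\,\xi_i^k\min\{\xi_i^k,\beta\}.$$

**Lemma 3.2.** *For all nodes $i$ and all $k\le k'\le R$, we have $w_i|d_i^{k'}-d_i^*|\le G_k$.*

*Proof.* We construct a randomized comparison policy from the actions available in round $k$. Let $\zeta_i\ge0$ be its one-step value at node $i$, computed with $W^R$, minus $W^R(i)$. At a node that is not open we play $t_i^*$, and $\zeta_i=0$.

At an open node, drop the indices $i$ and $k$, and take $t_1\le d^*\le t_2$ from (3.2). By (3.1) and openness, $t_1<t^*<t_2$.

*Case $\xi\ge\beta$.* Put $a=\sigma(t_1)-p$ and $b=p-\sigma(t_2)$. Play $t_1$ with probability $b/(a+b)$ and $t_2$ otherwise. Branch 1 is then taken with probability exactly $p$. The corresponding mixture of $\ell_{t_1}$ and $\ell_{t_2}$ is parallel to $\ell_{t^*}$, so we may evaluate their difference $\zeta$ at $t^*$. Concavity gives

$$\ell_{t_1}(t^*)-f(t^*)\le a(t^*-t_1),\qquad \ell_{t_2}(t^*)-f(t^*)\le b(t_2-t^*).$$

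Since $a\le1-p$ and $b\le p$, we obtain

$$\zeta\le\frac{ab}{a+b}(t_2-t_1)\le p(1-p)\beta^2(1+\xi)\le2p(1-p)\beta\xi.$$

*Case $\xi<\beta$.* Play the center $u$. Here $|t^*-d^*|\le\beta^2(1+\beta)\le\beta$, so every point between $u$ and $d^*$ is within $2\beta$ of $t^*$. Taylor's theorem gives

$$\zeta\le\ell_u(d^*)-f(d^*)\le\tfrac12e^{2\beta}p(1-p)\xi^2\le2p(1-p)\xi^2.$$

The two cases give $\langle y^*,\zeta\rangle\le G_k/12$. All branch probabilities of the comparison policy are within a factor $e^{2\beta}$ of those of $t^*$. Apply Lemma 2.1 with the branches as actions. The expected branch counts of the two policies then agree within a factor $e^{4\beta N}<2$. Hence the comparison policy uses each branch of node $i$ at least $w_i/2$ times in expectation, and its visit vector $\hat y$ satisfies $\langle\hat y,\zeta\rangle\le G_k/6$.

Let $\hat P$ be its transition matrix and let $e=W^{k'}-W^R\ge0$. Its actions remain available in round $k'$, so the Bellman equation of that model gives $e-\hat Pe\le\zeta$. Let $D_b$ be the expectation of $|e_j-e_i|$, where $j$ is the successor of $i$ under branch $b$. Then $|d_i^{k'}-d_i^*|\le D_1+D_2$, and Lemma 2.3 gives

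$$\tfrac12w_i(D_1+D_2)\le3\langle\hat y,\zeta\rangle\le\tfrac12G_k.\qquad∎$$

**Lemma 3.3.** *Suppose $k<R$ and some node is open at $k+1$. Then $G_{k+1}\le G_k/2$. Moreover, some node $j$ with $w_j>0$ satisfies*

$$G_{k+1}\le\min\Big\{\frac{216N\,G_k^2}{w_j},\ \frac{Lw_j}3\Big\},\qquad G_k>\frac{\delta_1w_j}2.\tag{3.3}$$

*Proof.* Let $i$ be open at $k+1$. After round $k$ we have $|[d_i^k]-u_i^{k+1}|\le\delta_k$. Since $T_i^{k+1}\ne T_i^R$, node $i$ is refined in a later round. In the first such round $k'$,

$$|[d_i^{k'}]-u_i^{k+1}|>\delta_{k'}\ge2\delta_k.$$

Thus $|d_i^{k'}-d_i^k|>\delta_k$, and Lemma 3.2 gives $w_i\delta_k<2G_k$. Since $|d_i^*|<L$, it follows that

$$w_i\xi_i^{k+1}\le w_i\big(|d_i^k-d_i^*|+\delta_k\big)\le3G_k.$$

Summing over the open nodes yields $G_{k+1}\le72N\beta G_k=G_k/2$.

Let $j$ be an open node with the largest summand in $G_{k+1}$. Then

$$G_{k+1}\le24Nw_j\xi_j^{k+1}\min\{\xi_j^{k+1},\beta\}.$$

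The bounds $\xi_j^{k+1}\le3G_k/w_j$ and $\xi_j^{k+1}\le2L$ give the first inequality in (3.3). The second follows from $w_j\delta_k<2G_k$. ∎

*Proof of Theorem 3.1.* Suppose the algorithm does not stop. If no node were open at some $k<R$, then $W^k=W^{k+1}=W^R$, and round $k+1$ would refine no node. Hence Lemma 3.3 applies to every $k=1,\dots,R-2$. Charge each such round to a node $j$ satisfying (3.3).

Fix a charged node $j$ and put $Y_k=216NG_k/w_j$. This quantity at least halves in each of these rounds. In a round charged to $j$,

$$Y_k>\delta_1,\qquad Y_{k+1}\le\min\{Y_k^2,\,72NL\}.$$

Let $k_1<k_2<\cdots$ be the rounds charged to $j$, and let $r_0=\lceil\log_2(144NL)\rceil$. Whenever the indicated rounds exist,

$$Y_{k_2}\le72NL,\qquad \delta_1<Y_{k_{2+r_0+r}}\le2^{-2^r}\quad(r\ge0).$$

Thus $j$ is charged at most $2+r_0+\log_2\log_2(1/\delta_1)$ times. We have $\log_2(1/\delta_1)\le R+L\le22(NL)^2$ and $\lambda\ge1$, so this number is less than $15+3\lambda\le18\lambda$. Summing over $j$ gives $R-2<18N\lambda$, which contradicts $R\ge20N\lambda$. The algorithm therefore stops.

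Let $W$ be the value of the final model and $\pi$ the returned policy. The chain rule for entropy gives $W(s,1)=V^\pi(s)$. Consider any node, with $d=d_i(W)$.

- If $|d|\le L$, its center is within $\delta_R$ of $d$. Since $|f''|\le1/4$, we get $\ell_{u_i}(d)-f(d)\le\delta_R^2/8\le e^{-L}$.
- If $|d|>L$, one of the actions $\pm\infty$ has $\ell_t(d)-f(d)=\log(1+e^{-|d|})\le e^{-L}$.

So $W$ exceeds the soft minimum of the two branches by at most $e^{-L}$ at every node. The soft minimum is associative, monotone and 1-Lipschitz in each argument. Induction along the nodes of state $s$ gives

$$V^\pi(s)\le-\log\sum_ae^{-Q_{V^\pi}(s,a)}+(A-1)e^{-L}\le(\mathcal TV^\pi)(s)+\epsilon.$$

Finally, every model has $O(RN^3\log L)$ actions, so Proposition 2.2 gives the operation count. ∎

The horizon enters only if one asks for an unnormalized error, and then doubly logarithmically.

**Corollary 3.4.** *A policy satisfying $V^\pi(s)-V^*(s)\le\epsilon\tau$ and $\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s))\le\epsilon$ at every state can be computed in $\mathrm{poly}\big(|\mathcal S|,|\mathcal A|,\log\log\frac1{(1-\gamma)\epsilon}\big)$ operations. Here $\pi^*$ is the optimal policy and $\mathrm{KL}(p\|q)=\sum_ap_a\log(p_a/q_a)$.*

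*Proof.* Apply Theorem 3.1 with accuracy $(1-\gamma)\epsilon$ and use (2.1). For the second claim, $V^\pi\ge V^*$ gives

$$V^\pi(s)\ge\langle Q_{V^*}(s,\cdot),\pi(\cdot|s)\rangle+h_s(\pi(\cdot|s))=V^*(s)+\tau\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)).\qquad∎$$

## 4. General convex regularization

Now let $h_s:\Delta\to[0,\tau]$ be arbitrary closed convex functions. We can evaluate $h_s$, and we have a *greedy oracle* that minimizes $\langle q,p\rangle+h_s(p)$ over $\Delta$ for a given $q$. The same access is needed to evaluate the advantage gap.

We use the following guarantee for the ellipsoid method [3, Section 5.2]. Suppose a closed convex set in $\mathbb R^n$, given by a separation oracle, lies in a known ellipsoid and contains a copy of it shrunk by a factor $C$. In $O(n^2\log(2C/\eta))$ steps, the method finds a feasible point that maximizes a given linear function up to $\eta$ times its variation over the outer ellipsoid.

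**Theorem 4.1.** *For every discount factor, transition kernel and cost, a policy with*

$$(1-\gamma)\big(V^\pi(s)-V^*(s)\big)\le\epsilon\tau\qquad\text{for all }s\in\mathcal S$$

*can be computed with $\mathrm{poly}(|\mathcal S|,|\mathcal A|,\log(1/\epsilon))$ operations and oracle calls.*

*Proof.* Regard the unregularized MDP as a transient MDP with $n=|\mathcal S|$ and $m=|\mathcal S||\mathcal A|$. Put $\mu=\tau/(1-\gamma)$. Proposition 2.2 gives $x\in X$ and $V^\circ$ with $x_az_a^\circ\approx_2\mu$, where $z^\circ=z(V^\circ)$. Define the ellipsoids

$$E(r)=\{V:\|x\circ(z(V)-z^\circ)\|_2\le r\mu\}.$$

We have $\tau\sum_ax_a=\mu$ and $\langle x,z(V)-z^\circ\rangle=\langle\rho,V^\circ-V\rangle$. Three facts follow.

1. If $V\in E(1/2)$, then $z(V)\ge0$, and hence $V\le\mathcal TV$.
2. If $z(V)\ge-\tau\mathbf 1$ and $V\ge V^\circ$, then $V\in E(6m)$. Indeed, $x\circ(z(V)+\tau\mathbf 1)$ and $x\circ(z^\circ+\tau\mathbf 1)$ are nonnegative, and each has sum at most $(2m+1)\mu$.
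3. The variation of $\langle\rho,V\rangle$ over $E(6m)$ is at most $12m^{3/2}\mu$.

Run the ellipsoid method with $\eta=\epsilon/(12nm^{3/2})$ to maximize $\langle\rho,V\rangle$ over $\{V\in E(6m):V\le\mathcal TV\}$. Whenever a query has $V(s)>(\mathcal TV)(s)$, the greedy oracle supplies a distribution $p$ and the valid cut

$$V(s)\le\langle Q_V(s,\cdot),p\rangle+h_s(p).\tag{4.1}$$

After $O(n^2\log(m/\epsilon))$ steps we obtain a feasible $\hat V$, and $\hat V\le V^*$.

Form a finite MDP whose actions at $s$ are the vertices of $\Delta$ and the distributions used in cuts at $s$. Action $p$ has cost $\langle c(s,\cdot),p\rangle+h_s(p)$ and the corresponding mixture of transitions. Solve this MDP exactly to obtain $\pi$. Its optimal value is $V^\pi\ge V^*\ge V^\circ$, and the vertex actions give $z(V^\pi)\ge-\tau\mathbf 1$. By fact 2, $V^\pi\in E(6m)$.

Consider the set of $V\in E(6m)$ that satisfy (4.1) for the actions of this finite MDP. It contains $V^\pi$ and the original feasible set. Every oracle answer given during the run is also a valid answer for this larger set, so the guarantee of the ellipsoid method applies to it. Therefore

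$$\langle\rho,V^\pi\rangle\le\langle\rho,\hat V\rangle+\epsilon\mu/n\le\langle\rho,V^*\rangle+\epsilon\mu/n.$$

Since $V^\pi\ge V^*$ and $\rho=\mathbf 1/n$, the claim follows. ∎

**Remark 4.2.** With arithmetic operations alone, some dependence on $\epsilon$ is necessary. Take $\gamma=1/2$ and a state where one either stays at cost $-c$ or leaves, at no cost, for a cost-free absorbing state. Let the regularizer be $p^2$, where $p$ is the probability of staying. For $c\in[1,3/2]$, the optimum is $p^*=2-\sqrt{4-2c}$, and the optimality gap of $p$ is at least $(p-p^*)^2$. Approximating square roots on $[1,2]$ from the constants $0$ and $1$ takes $\Omega(\log\log(1/\epsilon))$ arithmetic operations and comparisons [5]. This argument does not apply when exponentials and logarithms have unit cost, and we claim no lower bound in that model.

## 5. Conclusion

Entropy-regularized MDPs can be solved to a prescribed advantage gap with an operation count that is independent of the numerical data and polynomial in $\log\log(1/\epsilon)$. For arbitrary bounded convex regularizers, the normalized optimality gap can also be reduced at a cost independent of the data. It remains open whether the advantage gap guarantee extends to all convex regularizers, and which of them admit a doubly logarithmic dependence on the accuracy.

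## Appendix A. Proofs from Section 2

We prove Proposition 2.2. The algorithm jumps along the central path, which by [12] it cannot afford to follow. The jumps are found by Megiddo's parametric search [17]. The function $u$ below is a version of the max central path of Allamigeon, Dadush, Loho, Natura and Végh [1], and Lemma A.4 is related to their polarized segments. For other work on MDPs with extremely small probabilities, see [2].

Let $M=m+1$, let $K$ be the least power of two with $K\ge M^{5M^2}$, and let $\Lambda=K^{40}$.

### A.1. Estimating action counts by bottleneck paths

Give the terminal node one action, indexed $0$, which moves to a node drawn from $\rho$. Set $x_0=1$ for $x\in X$. An *edge* is a pair $(a,j)$ with $p_{aj}>0$, directed from $i(a)$ to $j$. The resulting graph is strongly connected and has at most $M^2$ edges.

A *circulation* is a vector $y\in\mathbb R^M_+$ whose edge flows $y_ap_{aj}$ balance at every node. Since $X$ is bounded, the nonzero circulations are exactly the positive multiples of points of $X$.

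For $w\in\mathbb R^m_+$ and $\mu>0$, put $\bar w=(\mu,w)$ and

$$\omega_a(w,\mu)=\min_{x\in X}\frac{\langle w,x\rangle+\mu}{x_a},\qquad a=0,\dots,m.$$

Starting from $\kappa^0=0$, define

$$\kappa_a^{r+1}=\max\Big\{\bar w_a,\ \max_jp_{aj}\,\mathrm{dist}_r(j,i(a))\Big\}.$$

Here $\mathrm{dist}_r(j,i)$ is the minimum, over paths from $j$ to $i$, of the largest value of $\kappa_b^r/p_{bk}$ over the edges $(b,k)$ of the path. We set $\mathrm{dist}_r(i,i)=0$ and $\kappa(w,\mu)=\kappa^{n+1}$.

**Lemma A.1.** *We have $\kappa\approx_{M^{2M}}\omega$. The weights $\theta_a=1/\kappa_a$ satisfy $x_a(\theta)\approx_K\kappa_0/\kappa_a$.*

*Proof.* Let $y$ be a circulation and $Z_r=\max_a\kappa_a^ry_a$. Suppose edge $(a,j)$ has flow $\varphi>0$. Then $i(a)$ is reachable from $j$ along edges of flow at least $\varphi/M^2$, since otherwise the reachable set would have more inflow than outflow. Hence $\varphi\,\mathrm{dist}_r(j,i(a))\le M^2Z_r$. Since $\kappa^1=\bar w$, induction gives $Z_{n+1}\le M^{2n}\langle\bar w,y\rangle$. Thus $\kappa\le M^{2n}\omega$.

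For the reverse bound, let $H(j,U)$ be the infimum of the expected $\bar w$-cost of reaching a nonempty node set $U$ from $j$. The infimum is over history-dependent strategies with finite expected duration, and it is finite by strong connectivity.

Let $(b,k)$ be an edge with $i(b)=v\notin U$. Concatenating strategies gives

$$H(v,U)\le\bar w_b+\sum_lp_{bl}H(l,U),\qquad H(l,U)\le H(l,U\cup\{v\})+H(v,U).$$

Using the second inequality for $l\ne k$ and rearranging,

$$H(v,U)-H(k,U)\le\frac{\bar w_b+\sum_lp_{bl}H(l,U\cup\{v\})}{p_{bk}}.\tag{A.1}$$

We claim that $H(j,U)\le M^{2r}\mathrm{dist}_r(j,i)$ whenever $i\in U$ and at most $r$ nodes lie outside $U$. This is trivial for $r=0$. If it holds for $r-1$, the numerator in (A.1) has at most $n+1\le M$ nonzero terms, each at most $M^{2r-2}\kappa_b^r$. Sum (A.1) along a simple path attaining $\mathrm{dist}_r(j,i)$, up to its first visit to $U$. This proves the claim for $r$.

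Now play action $a$ and then return to $i(a)$. The expected action counts form a circulation with $y_a\ge1$. Therefore

$$\omega_a\le\bar w_a+\sum_jp_{aj}H(j,\{i(a)\})\le M^{2n+1}\kappa_a.$$

For the last statement, choose for each $a$ a circulation of $\bar w$-cost $1$ whose $a$th coordinate is $1/\omega_a$. Their sum $y$ satisfies $1\le\omega_ay_a\le M$, so $M^{-2M}\le\kappa_ay_a\le M^{2M+1}$. The weights $y$ have count vector $y/y_0$. By Lemma 2.1, $x_a(\theta)$ is within a factor $M^{(4M+1)(n+1)}\le K$ of $\kappa_0/\kappa_a$. ∎

### A.2. Centering

Let $z^*\ge0$ be the slack vector $z(V)$ of the optimal value. Then $\langle z^*,x\rangle$ is the optimality gap of $x\in X$. Put $u(\mu)=\omega(z^*,\mu)$, so that $u_0(\mu)=\mu$ and $u_a(\mu)\ge z_a^*$ for $a\ge1$. By monotonicity and homogeneity,

$$u(\mu)\text{ and }\kappa(w,\mu)\text{ are nondecreasing in }\mu,\text{ and their ratios to }\mu\text{ are nonincreasing}.\tag{A.2}$$

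We call $w$ *$C$-accurate at $\mu$* if $\kappa_a(w,\mu)\approx_Cu_a(\mu)$ for $a=0,\dots,m$.

**Lemma A.2.** *If $x\in X$ and $z=z(V)$ satisfy $x_az_a\approx_C\mu$ for all $a\ge1$, then $z_a\approx_{MC^2}u_a(\mu)$ for all $a\ge1$.*

*Proof.* The function $\langle z-z^*,\cdot\rangle$ is constant on $X$. Evaluating it at an optimal point and at $x$ shows that the constant lies in $[0,mC\mu]$. Thus $z_ax'_a\le\langle z^*,x'\rangle+mC\mu$ for every $x'\in X$, which gives $z_a\le mCu_a(\mu)$. Also $\langle z^*,x\rangle\le mC\mu$, so $u_a(\mu)\le(mC+1)\mu/x_a\le MC^2z_a$. ∎

Call the pair $(x,z)$ *centered at $\mu$* if it satisfies this hypothesis with $C=2$. Centered pairs are found by Newton's method on

$$F_\nu(x)=\langle c,x\rangle/\nu-\sum_{a\ge1}\log x_a.$$

At a positive $x\in X$, choose $V$ to minimize the Euclidean norm of $r=\mathbf 1-x\circ z(V)/\nu$. The normal equations give $B(x\circ r)=0$. If $\|r\|\le1/2$, the pair is centered at $\nu$. Otherwise replace $x$ by $x\circ(\mathbf 1+\alpha r)\in X$, where $\alpha=1/(8\|r\|^2)$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, this changes $F_\nu$ by at most $(-\alpha+\alpha^2)\|r\|^2\le-1/16$.

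The procedure $\mathrm{Jump}(w,\mu)$ starts from $x(1/\kappa(w,\mu))$ and centers successively at $\nu=\Lambda\mu,\Lambda\mu/2,\dots,\mu/\Lambda$. It reports failure if it exceeds the step bound of the next lemma. Whatever $w$ is, a successful call returns a pair centered at $\mu/\Lambda$.

**Lemma A.3.** *If $w$ is $K^{18}$-accurate at $\mu$, then $\mathrm{Jump}(w,\mu)$ finishes within $O(M\log M\log\Lambda)$ Newton steps.*

*Proof.* Every $x'\in X$ satisfies $x'_a\le(\langle z^*,x'\rangle+\nu)/u_a(\nu)$. Also $t-m\log(1+t)\ge-m\log m$ for $t\ge0$. Hence

$$F_\nu(x)-\inf_XF_\nu\le\frac{\langle z^*,x\rangle}\nu+m\log m+\sum_{a\ge1}\log\frac\nu{u_a(\nu)x_a}.$$

By Lemma A.1, the starting point has $x_a\approx_\Lambda\mu/u_a(\mu)$, so $\langle z^*,x\rangle\le m\Lambda\mu$. At $\nu=\Lambda\mu$ the right side is therefore $O(M\log\Lambda)$. After each halving of $\nu$ it is $O(M\log M)$, by Lemma A.2 and (A.2). ∎

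### A.3. Parametric search

The procedure $\mathrm{Trace}(w,\mu)$ does the following.

1. It computes $\kappa(w,\mu)$, using the Floyd–Warshall algorithm for the bottleneck paths.
2. It runs Gauss–Jordan elimination on $B$ row by row, pivoting on a column $a$ that maximizes $|\text{entry}|/\kappa_a$. This gives a basis $I$ and the tableau $Y=B_I^{-1}B$.
3. It compares $|\bar c_a|$ with $\kappa_a$ for every $a\ge1$, where $\bar c=c-Y^\top c_I$.

When column $a$ is scaled by $1/\kappa_a$, each normalized pivot row has entries of magnitude at most $1$. Each later pivot at most doubles the largest entry in that row. Hence

$$\sum_{b\in I}|Y_{ba}|\kappa_b\le n2^{n-1}\kappa_a\le\tfrac12K\kappa_a.\tag{A.3}$$

The vectors of the form $z(V)$ are exactly those satisfying $z=\bar c+Y^\top z_I$.

Trace makes at most $\Gamma=O(M^4)$ comparisons. After cross-multiplying in step 2, each side of a comparison has the form $\alpha$ or $\alpha\mu$, where $\alpha\ge0$ depends only on the data, $w$ and the earlier outcomes. We store numbers in this form.

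A comparison of $\alpha\mu$ with $\alpha'$, where $\alpha,\alpha'>0$, has the *root* $\alpha'/\alpha$. Any other comparison has the same outcome for all $\mu>0$. The run is therefore identical throughout any interval that contains $\mu$ and none of its roots. Call action $a$ *linear* if $\kappa_a$ has the form $\alpha\mu$, and *constant* otherwise.

**Lemma A.4.** *Suppose $w$ is $K$-accurate at $\bar\mu$ and at $\mu'=\bar\mu/K^6$. Let $r$ be the largest root of $\mathrm{Trace}(w,\bar\mu)$ in $(0,\bar\mu]$, or $0$ if there is none, and suppose $r<\mu'$.*

1. *If $r>0$, then $w$ is $K^{18}$-accurate at $r$.*
2. *If $r=0$, then every node has a linear action, and every policy consisting of linear actions is optimal.*

*Proof.* Write $\kappa(\mu)$ for $\kappa(w,\mu)$. Inequality (A.3) holds with the same $I$ and $Y$ throughout $(r,\bar\mu]$. Accuracy at both scales forces action $0$ to be linear, so $\kappa_0(\mu)\approx_K\mu$ on this interval.

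Take a pair centered at $\mu'$, which exists by Lemma A.3. Its slack satisfies $z\approx_{K^2}\kappa(\mu')$ by Lemma A.2. Then (A.3) gives $|\bar c_a|\le K^3\kappa_a(\mu')$. For linear $a$ this is less than $\kappa_a(\bar\mu)$. By step 3 of Trace, $|\bar c_a|<\kappa_a(\mu)$ holds throughout $(r,\bar\mu]$ for such $a$.

Let $K^6r<\mu\le\mu'$ and $t=\mu/\mu'$. Define $z'=\bar c+Y^\top z'_I$, where $z'_b=tz_b$ for linear $b\in I$ and $z'_b=z_b$ for constant $b\in I$. For constant $a$, applying (A.3) at $\bar\mu$ gives

$$|z'_a-z_a|\le\sum_{b\in I\text{ linear}}|Y_{ba}|z_b\le\tfrac12K^{-3}\kappa_a\le\tfrac12z_a.$$

For linear $a$, applying (A.3) at $\mu/K^6$ gives

$$|z'_a-tz_a|\le|\bar c_a|+\sum_{b\in I\text{ constant}}|Y_{ba}|z_b\le K^3\kappa_a(\mu/K^6)\le\tfrac12tz_a.$$

Thus $z'\approx_{2K^2}\kappa(\mu)$. By Lemma A.1, the point $x=x(1/\kappa(\mu))$ has $x_az'_a\approx_{2K^4}\mu$. Lemma A.2 now shows that $w$ is $K^{11}$-accurate at every $\mu\in(K^6r,\mu']$.

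If $r>0$, then $w$ is $K^{11}$-accurate at $\min\{2K^6r,\mu'\}$, and (A.2) gives the first claim.

If $r=0$, let $\mu\to0$. For a linear action, $z_a^*\le u_a(\mu)\to0$, so $z_a^*=0$. An action of an optimal deterministic policy is used at least $1/n$ times in expectation. It therefore has $u_a(\mu)\le n\mu$ and must be linear. ∎

### A.4. The exact solver

The solver maintains a scale $\mu$ and the slack $z$ of a pair centered at $\mu$. By Lemma A.2, $z\approx_{4M}u(\mu)$.

To initialize, set $\mu_{\rm init}=1+2K\sum_{a\ge1}|c_a|/\kappa_a(0,1)$. Lemma A.1 gives $x_a\le K/\kappa_a(0,1)$ on $X$, so $\mu_{\rm init}$ bounds every optimality gap. Hence $w=0$ is $K$-accurate at $\mu_{\rm init}$, and $\mathrm{Jump}(0,\mu_{\rm init})$ provides the first pair.

The solver then works in *epochs*. An epoch sets $w=z$ and performs $M(\Gamma+2)$ iterations of the following steps.

1. Set $w_a=0$ for every $a$ with $w_a>32M^3z_a$.
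2. Run $\mathrm{Trace}(w,\mu)$. If every node has a linear action, choose one at each node and evaluate that policy. Stop if its value satisfies the Bellman equation.
3. Call $\mathrm{Jump}(w,\cdot)$ at $\mu$ and at every root in $(0,\mu]$. If any call succeeds, replace $(\mu,z)$ by the output with the smallest scale.

*Proof of Proposition 2.2.* Define

$$D(\mu)=\{a\ge1:u_a(\mu)\le2Mz_a^*\}.$$

This set can only grow as $\mu$ decreases. We show that it grows in every epoch in which the solver does not stop. There are then at most $M$ epochs, and the operation count is polynomial in $m$.

Suppose instead that $D(\mu)=D$ throughout a completed epoch. For $a\notin D$ and $x\in X$, the definition of $u$ gives $z_a^*x_a\le(\langle z^*,x\rangle+\mu)/(2M)$. At every scale covered by the epoch, therefore,

$$\langle z^*,x\rangle+\mu\le2\Big(\sum_{a\in D}z_a^*x_a+\mu\Big).\tag{A.4}$$

For $a\in D$, the initial weight satisfies $z_a^*/(4M)\le w_a\le8M^2z_a^*$. Since $z_a^*\le4Mz_a$ always holds, step 1 never erases this weight.

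The vector $w$ takes at most $M$ values during the epoch. It is therefore the same in $\Gamma+2$ consecutive iterations. Let their starting scales be $\mu_1\ge\dots\ge\mu_{\Gamma+2}=:\underline\mu$. Step 1 of the last of these iterations ensures $w_a\le128M^4u_a(\underline\mu)$. Together with (A.2) and (A.4), this gives

$$\langle w,x\rangle+\mu\approx_{128M^5}\langle z^*,x\rangle+\mu\qquad\text{for all }x\in X,\ \mu\in[\underline\mu,\mu_1].$$

Since $128M^5M^{2M}\le K$, Lemma A.1 shows that $w$ is $K$-accurate on this entire interval. Every call to Jump in the interval thus succeeds. In particular, $\underline\mu\le\mu_{t+1}\le\mu_t/\Lambda$ for $t\le\Gamma+1$.

For each $t\le\Gamma+1$, the run $\mathrm{Trace}(w,\mu_t)$ has a root in $[\underline\mu,\mu_t]$. Otherwise Lemma A.4 applies with $r<\underline\mu$. If $r=0$, the solver stops. If $r>0$, the jump at $r$ succeeds and gives $\mu_{t+1}<\underline\mu$. Both are contradictions.

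Let $j_t$ be the index of the first comparison in this run that has a root in $[\underline\mu,\mu_t]$. The jump at that root succeeds, so $\mu_{t+1}$ lies below it. The first $j_t-1$ comparisons have the same outcomes at $\mu_{t+1}$ as at $\mu_t$. The next run therefore begins with the same $j_t$ comparisons, and none of them has a root in $[\underline\mu,\mu_{t+1}]$. Hence $j_1<\dots<j_{\Gamma+1}$, although Trace makes at most $\Gamma$ comparisons. This contradiction proves the first claim.

Once $z^*$ is known, $w=z^*$ is $K$-accurate at every $\mu$. The call $\mathrm{Jump}(z^*,\mu)$ passes through a pair centered at $\mu$, which proves the second claim. ∎
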